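\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\w}{{\bf w}}
\newcommand{\q}{{\bf q}}
\newcommand{\0}{{\bf 0}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\COP}{\mathrm{COP}}
\newcommand{\dist}{\operatorname{dist}}

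\begin{document}
\title{Semi-positive and Copositive Tensors of Fixed Order Have the Same Volume Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A real tensor $\A$ is semi-positive exactly when the tensor complementarity problem $(\q,\A)$ has only the zero solution for every $\q>\0$. Song and Qi showed that for symmetric tensors this is the same as copositivity. Without symmetry, the semi-positive tensors form a larger, nonconvex cone. We prove that the equivalence nevertheless survives in two asymptotic forms. Fix the order $m\ge2$ and let the dimension $n$ tend to infinity. Then each of the two cones occupies a fraction
$$\exp\big(-(c_m+o(1))\,n^{(m+1)/2}\log n\big)$$
of the unit sphere of all tensors, with the same constant $c_m>0$. Moreover, the ratio of the distances from a standard Gaussian tensor to the two cones tends to $1$ in probability. The constant $c_m$ is given by a variational problem, which we solve for $m=2$ and for $m\ge47$. The key step is a symmetrization theorem, valid in every dimension, which has the theorem of Song and Qi as a limiting case.
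\vspace{3mm}

\noindent{\bf Key words:} Tensor complementarity, semi-positive, copositive, symmetrization, solid angle.
\vspace{3mm}

\noindent{\bf AMS subject classifications (2020):} 90C33, 15A69, 15B48, 60D05.
\end{abstract}

\section{Introduction}

Given a real $n\times n$ matrix $A$ and a vector $\q$, the linear complementarity problem asks for $\z\ge\0$ with $\q+A\z\ge\0$ and $\z^\top(\q+A\z)=0$. Two matrix classes are basic to its theory. The matrix $A$ is
\begin{itemize}
\item[(i)] {\bf semi-monotone} if every nonzero $\x\ge\0$ has an index $k$ with $x_k>0$ and $(A\x)_k\ge0$;
\item[(ii)] {\bf copositive} if $\x^\top A\x\ge0$ for every $\x\ge\0$.
\end{itemize}
Eaves \cite{E71} related the first class to uniqueness of solutions. Cottle \cite{C80} showed that its strict version consists of the completely Q-matrices, those whose principal subproblems are all solvable for every $\q$. The two classes have the same symmetric members; see \cite{CPS}.

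For a real tensor $\A$ of order $m$ and dimension $n$, the tensor complementarity problem TCP$(\q,\A)$ asks for $\x\in\R^n$ with
\begin{equation}\label{tcp}
\x\ge\0,\qquad \q+\A\x^{m-1}\ge\0,\qquad \x^\top(\q+\A\x^{m-1})=0.
\end{equation}
The analogues of the two classes are the semi-positive tensors and the copositive tensors of Qi \cite{Qi13}. Song and Qi \cite{SQ} proved that $\A$ is semi-positive if and only if \eqref{tcp} has a unique solution for all $\q>\0$, and that a symmetric tensor is semi-positive if and only if it is copositive. Several other theorems on semi-monotone matrices fail for tensors, as Huang, Suo and Wang \cite{HSW} showed.

The uniqueness theorem needs no symmetry, but the equivalence with copositivity does. For example, the matrix with $-1$ above the diagonal and $0$ elsewhere is semi-monotone. Its Frobenius norm is less than $n/\sqrt2$, and its distance from the copositive matrices is at least $(n-1)/2$. Copositivity is a convex condition on the symmetric part of a tensor, whereas semi-positivity is nonconvex and involves the whole tensor. So it is natural to ask how much more general semi-positivity is.

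We answer this question on the exponential scale. Fix $m\ge2$, let $n\to\infty$, and let $\G$ have $n^m$ independent standard normal entries, with no symmetry imposed. We prove that there is a constant $c_m>0$ such that
\begin{equation}\label{main}
\log\PP(\G\text{ is semi-positive})\sim\log\PP(\G\text{ is copositive})\sim-c_m\,n^{(m+1)/2}\log n .
\end{equation}
We also prove that the distances from $\G$ to the two cones are asymptotically equal in probability. Thus, to leading order, a typical tensor is no easier to make semi-positive than to make copositive. We find $c_m$ for $m=2$ and for $m\ge47$. For the other orders we give a variational formula, and explicit bounds that differ by a factor $m$. Statement \eqref{main} concerns logarithms; we do not claim that the two probabilities have a bounded ratio.

The reason for \eqref{main} is a deterministic theorem. If a tensor stays semi-positive under a suitable set of perturbations, then its root-mean-square symmetrization, which has the same norm, is copositive with a corresponding margin. The Gaussian noise will supply the perturbations.

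We know of no earlier estimate of this kind for the semi-positive class, even for matrices. The closest work concerns convex cones. Blekherman \cite{B06} compared the volumes of nonnegative forms and sums of squares. Klep, \v Strekelj and Zalar \cite{KSZ} found the volume radius of a section of the copositive matrix cone up to a constant factor. This fixes the volume only up to a factor $e^{O(n^2)}$, which does not resolve the scale in \eqref{main}. For positive semidefinite matrices the exponent has order $n^2$ \cite{DM}. Hlad\'ik \cite{H19} studied the matrix classes of complementarity theory under entrywise interval perturbations.

Several of our tools are borrowed. The symmetrization theorem starts by minimizing a form, as in \cite{SQ}, and uses an integral representation in the manner of Schoenberg \cite{S38}. The constraints that define $c_m$ resemble those of the nonhierarchical random energy model \cite{BK}. We use a truncated second moment argument of the kind found in \cite{BI,PWB}, and we amplify a small probability by concentration, as Frieze \cite{F90} did.

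Section 2 collects definitions and elementary facts, and defines $c_m$. In Section 3 we prove the symmetrization theorem (Theorem \ref{th:sym}), establish \eqref{main} and the statement on distances (Theorem \ref{th:main}), and evaluate the constant (Theorem \ref{th:const}).

\section{Preliminaries}

Let $I_n=\{1,\dots,n\}$ and $m\ge2$. We write $T_{m,n}$ for the space of real tensors $\A=(a_\alpha)$ indexed by $\alpha=(i_1,\dots,i_m)\in I_n^m$, with the Frobenius inner product and norm. Tensors indexed by other finite sets are treated in the same way. Inequalities between vectors or tensors are entrywise. We put $\x^\alpha=x_{i_1}\cdots x_{i_m}$ and
$$\A\x^m=\sum_\alpha a_\alpha\x^\alpha,\qquad (\A\x^{m-1})_i=\sum_{\alpha:\,i_1=i}a_\alpha x_{i_2}\cdots x_{i_m}.$$
The associated multilinear form is $\A(\x_1,\dots,\x_m)$. Let $\Pi$ be the set of partitions of $I_m$, and let $|\pi|$ be the number of blocks of $\pi\in\Pi$. The {\bf pattern} of $\alpha$ is the partition that records which of its indices are equal, and $\ell(\alpha)$ is the number of distinct indices.

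Throughout, $\G$ is a standard Gaussian element of $T_{m,n}$, logarithms are natural, and
$$d=n^{(m+1)/4}\sqrt{\log n},\qquad \tau=d\,n^{-1/2},\qquad \lambda=d\,n^{-m/2}.$$
``With high probability'' means with probability tending to $1$ as $n\to\infty$. Positive constants $C,c$ may change from line to line. They may depend on $m$ and on other fixed parameters, but not on $n$.

\begin{Definition}
A tensor $\A\in T_{m,n}$ is
\begin{itemize}
\item[(i)] {\bf semi-positive} if every nonzero $\x\ge\0$ has an index $k$ with $x_k>0$ and $(\A\x^{m-1})_k\ge0$;
\item[(ii)] {\bf copositive} if $\A\x^m\ge0$ for every nonzero $\x\ge\0$.
\end{itemize}
The {\bf strict} versions require $>0$ in the last inequality. We denote the classes in (i) and (ii) by $\SP$ and $\COP$.
\end{Definition}

Both classes are closed semialgebraic cones, both are preserved by adding a nonnegative tensor, and $\COP\subset\SP$. Adding a positive multiple of the unit diagonal tensor moves a member of either class into its strict version. By Fubini's theorem, each class therefore differs from its strict version by a null set.

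\begin{Lemma}[Song and Qi {\cite[Theorems 3.1--3.4]{SQ}}]\label{le:SQ}
A tensor $\A$ is semi-positive (strictly semi-positive) if and only if TCP$(\q,\A)$ has a unique solution for every $\q>\0$ (every $\q\ge\0$). A symmetric tensor is (strictly) semi-positive if and only if it is (strictly) copositive.
\end{Lemma}

\begin{Lemma}\label{le:G}
Let $g$ be a standard Gaussian vector in a Euclidean space, and let $K$ be a closed set.
\begin{itemize}
\item[(i)] A $1$-Lipschitz function of $g$ exceeds its mean, or its median, by $t>0$ with probability at most $e^{-t^2/2}$. Consequently, if $\PP(g\in K)\ge e^{-s^2/2}$ with $s\ge0$, then $\dist(g,K)$ has median at most $s$, and $\PP(\dist(g,K)>s+t)\le e^{-t^2/2}$.
\item[(ii)] If $\PP(g+v\in K)\ge\frac12$, then $\PP(g\in K)\ge\frac14\exp(-\frac12\|v\|^2-2\|v\|)$.
\item[(iii)] A standard Gaussian $\W\in T_{m,k}$ satisfies $\|\W\w^{m-1}\|_2\le C\sqrt k\,\|\w\|_2^{m-1}$ for all $\w$, with probability at least $1-e^{-k}$.
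\end{itemize}
\end{Lemma}

\begin{proof}
Part (i) is the Gaussian concentration inequality \cite{L01}, applied in its second sentence to $\pm\dist(\cdot,K)$. For (ii), use
$$\PP(g\in K)=\EE\big[1_K(g+v)\,e^{-\langle v,g\rangle-\|v\|^2/2}\big]$$
and $\PP(\langle v,g\rangle>2\|v\|)\le\frac14$. For (iii), the norm of the multilinear form is at most twice its maximum over $m$-tuples from a $\frac1{2m}$-net of the sphere. There is such a net with at most $(1+4m)^k$ points, and a union bound applies.
\end{proof}

\begin{Definition}
For $1<p<\infty$, the {\bf $p$-symmetrization} of $\B$ is the nonnegative symmetric tensor $\B^{[p]}$ with entries
$$b^{[p]}_\alpha=\Big(\frac1{m!}\sum_{\sigma}|b_{\sigma\alpha}|^p\Big)^{1/p},$$
where $\sigma$ runs over the permutations of the $m$ positions. In particular, $\|\B^{[2]}\|=\|\B\|$.
\end{Definition}

The next definition describes the patterns that can be found in $\G$ on about $\sqrt n$ indices. One should think of $\mu_j\sqrt n$ indices carrying the weight $\xi_j$, on which $\G$ has block means $-\lambda t_\beta$.

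\begin{Definition}
A {\bf profile} consists of a finite set $J$, masses $\mu_j>0$, weights $\xi_j>0$ and a nonnegative symmetric tensor $(t_\beta)_{\beta\in J^m}$ such that
\begin{equation}\label{budget}
\sum_{\beta\in U^m}t_\beta^2\mu^\beta\le\mu(U):=\sum_{j\in U}\mu_j\qquad\text{for all }U\subset J.
\end{equation}
Its {\bf energy} and {\bf moments} are
$$E=\sum_\beta t_\beta\,\xi^\beta\mu^\beta,\qquad P_k=\sum_j\mu_j\xi_j^k,\qquad P_\pi=\prod_{b\in\pi}P_{|b|}.$$
A vector $a\in\R_+^\Pi$ is {\bf admissible} if $\sum_\pi a_\pi P_\pi\ge E$ for every profile. We put
\begin{equation}\label{cm}
c_m=\tfrac12\min\{\|a\|_2^2:\ a\text{ is admissible}\}.
\end{equation}
\end{Definition}

\begin{Lemma}\label{le:prof}
Every profile has the following properties.
\begin{itemize}
\item[(i)] If $0\le\nu_j\le\mu_j$ for all $j$, then $\sum_\beta t_\beta^2\nu^\beta\le\sum_j\nu_j$.
\item[(ii)] For every $H\subset J$,
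$$E\le\mu(H)^{1/2}P_2^{m/2}+\sqrt m\,P_2^{(m-1)/2}\sum_{j\notin H}\mu_j\xi_j .$$
\end{itemize}
\end{Lemma}

\begin{proof}
(i) The left side minus the right side is convex in each $\nu_j$ separately. By \eqref{budget} it is nonpositive at the vertices of the box.

(ii) Let $u_j>0$, and let $u_\beta$ be the least $u_j$ with $j$ occurring in $\beta$. Integrating \eqref{budget} for the sets $\{j:u_j>s\}$ over $s>0$ gives $\sum_\beta t_\beta^2\mu^\beta u_\beta\le\sum_ju_j\mu_j$. Hence
$$2E\le\sum_ju_j\mu_j+\sum_\beta(\xi^\beta)^2\mu^\beta/u_\beta .$$
Take $u_j=s$ on $H$ and $u_j=s'\xi_j$ off $H$. Bound $1/u_\beta$ by $1/s$ plus the sum of $1/u_j$ over the positions of $\beta$ with $j\notin H$. With $X=\sum_{j\notin H}\mu_j\xi_j$, we get
$$2E\le s\mu(H)+P_2^m/s+s'X+mXP_2^{m-1}/s'.$$
Now take the infimum over $s,s'>0$.
\end{proof}

H\"older's inequality gives
\begin{equation}\label{holder}
P_k\le(P_1^m+P_m)^{k/m}\qquad(1\le k\le m).
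\end{equation}
So Lemma \ref{le:prof}(ii) with $H=\emptyset$ yields $E\le\sqrt m\,(P_1^m+P_m)$, and admissible vectors exist. They form a closed set. The one-point profile with $\mu=\xi=t=1$ shows that they satisfy $\sum_\pi a_\pi\ge1$. Thus the minimum in \eqref{cm} is attained, and $0<c_m<\infty$.

\section{Main results}

We begin with the symmetrization theorem, which holds in every dimension.

\begin{Theorem}\label{th:sym}
Let $1<p<\infty$, let $\B\in T_{m,n}$, and let $\T\in T_{m,n}$ be symmetric and nonnegative. If $\B-\Theta$ is semi-positive for every nonnegative $\Theta$ with $\Theta^{[p]}\le\T$, then $\B^{[p]}-\T$ is copositive.

More precisely, suppose that $(\B^{[p]}-\T)\y^m$ has a negative minimum on a box $\0\le\y\le\x$. Then there are a minimizer $\y$ and a nonnegative $\Theta$ with $\Theta^{[p]}\le\T$ such that
$$\big((\B-\Theta)\y^{m-1}\big)_i<0\qquad\text{whenever }y_i>0.$$
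\end{Theorem}

\begin{proof}
It suffices to prove the second statement. Put $\mathcal C=\B^{[p]}-\T$, and choose a minimizer $\y$ with the least coordinate sum. Then $\y\ne\0$. Let $\Delta$ be the set of probability vectors supported in the support of $\y$. Let $r=p/(p-1)$, and for $f\in\Delta$ put
$$\bar f_\alpha=\Big(\frac1m\sum_{k=1}^mf_{i_k}^r\Big)^{1/r}.$$
For $s>0$ let $\y_s$ have coordinates $y_i\exp(-sf_i^r/m)$. It lies in the box and has a smaller coordinate sum than $\y$, so $\mathcal C\y_s^m>\mathcal C\y^m$. Also $\y_s^\alpha=\y^\alpha\exp(-s\bar f_\alpha^{\,r})$. There is a constant $C_r>0$ such that
$$u=C_r\int_0^\infty(1-e^{-su^r})\,s^{-1-1/r}\,ds\qquad(u\ge0).$$
Therefore
\begin{equation}\label{key}
\sum_\alpha(b^{[p]}_\alpha-t_\alpha)\,\y^\alpha\bar f_\alpha
=C_r\int_0^\infty\big(\mathcal C\y^m-\mathcal C\y_s^m\big)s^{-1-1/r}\,ds<0.
\end{equation}

Consider the function
$$\Phi(f,\Theta)=\sum_if_iy_i\big((\B-\Theta)\y^{m-1}\big)_i=\sum_\alpha(b_\alpha-\theta_\alpha)f_{i_1}\y^\alpha .$$
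Averaging over permutations of $\alpha$ and using H\"older's inequality gives
$$\sum_\alpha b_\alpha f_{i_1}\y^\alpha\le\sum_\alpha b^{[p]}_\alpha\bar f_\alpha\y^\alpha.$$
Set $\theta_\alpha=t_\alpha(f_{i_1}/\bar f_\alpha)^{r-1}$, with $\theta_\alpha=0$ if $\bar f_\alpha=0$. Then $\Theta^{[p]}\le\T$ and $\sum_\alpha\theta_\alpha f_{i_1}\y^\alpha=\sum_\alpha t_\alpha\bar f_\alpha\y^\alpha$. By \eqref{key}, $\Phi(f,\Theta)<0$ for this $\Theta$.

The set of nonnegative $\Theta$ with $\Theta^{[p]}\le\T$ is convex and compact, and $\Phi$ is affine in each argument. By the minimax theorem, a single $\Theta$ in this set satisfies $\Phi(f,\Theta)<0$ for all $f\in\Delta$. The vertices of $\Delta$ give the assertion.
\end{proof}

To recover the theorem of Song and Qi, let $\A=\A_+-\A_-$ be symmetric and semi-positive, where $\A_\pm$ are its entrywise positive and negative parts. Take $\B=\A_+$ and $\T=(m!)^{-1/p}\A_-$. The condition $\Theta^{[p]}\le\T$ forces $\Theta\le\A_-$, so $\A_+-(m!)^{-1/p}\A_-$ is copositive. Letting $p\to\infty$ shows that $\A$ is copositive.

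Next we show how to make a Gaussian tensor copositive.

\begin{Theorem}\label{th:up}
Let $\rho>\sqrt{2c_m}$. For all large $n$ there is a deterministic $\M\in T_{m,n}$ with $\|\M\|\le\rho d$ such that $\G+\M$ is copositive with high probability.
\end{Theorem}

\begin{proof}
Let $a$ attain the minimum in \eqref{cm}, and fix $0<\varepsilon<1$. For $\x\ge\0$ write $P_k(\x)=n^{-1/2}\sum_ix_i^k$, and define $P_\pi(\x)$ as before. Inequality \eqref{holder} holds for these moments too. We claim that, with high probability, all $\x\ge\0$ satisfy
\begin{equation}\label{claim}
-\G\x^m\le d\Big[(1+\varepsilon)\sum_\pi a_\pi P_\pi(\x)+\varepsilon\big(P_1(\x)^m+P_m(\x)\big)\Big].
\end{equation}

Put $\eta=(\log n)^{-m-1}$. Let $L=O((\log n)^{m+2})$ be the number of powers of $1+\eta$ in $[n^{-2m}/2,1]$. With high probability, $\|\G\|\le2n^{m/2}$ and the following two statements hold.
\begin{itemize}
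\item[(a)] For all $U_1,\dots,U_m\subset I_n$,
$$|\G(1_{U_1},\dots,1_{U_m})|\le C\Big(\log n\cdot\max_k|U_k|\cdot\prod_k|U_k|\Big)^{1/2}.$$
\item[(b)] Take any family of at most $L$ disjoint nonempty sets $V_j\subset I_n$, of total size $u$. The orthogonal projection of $\G$ onto the span of the indicators of the blocks $V_{j_1}\times\dots\times V_{j_m}$ has squared norm at most $(1+\varepsilon)u\log n+4\sqrt n$.
\end{itemize}
Statement (a) is a union bound, since at most $(n+1)^{mu}$ tuples of sets have $\max_k|U_k|=u$. In (b) there are at most $\binom nuL^u$ families. By Lemma \ref{le:G}(i), the norm for one family exceeds $L^{m/2}+t$ with probability at most $e^{-t^2/2}$. Take
$$t^2=2\log\Big(n^2\binom nuL^u\Big)\le u\log n+2\sqrt n+2u\log L+4\log n,$$
where we used $u\log(e\sqrt n/u)\le\sqrt n$. The total failure probability is at most $1/n$, and $(L^{m/2}+t)^2$ satisfies the bound in (b) for large $n$.

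By homogeneity, assume $\max_ix_i=1$. Obtain $\tilde\x$ from $\x$ by replacing the coordinates below $n^{-2m}$ with $0$. Obtain $\x'$ by rounding the nonzero coordinates of $\tilde\x$ down to powers of $1+\eta$. The bound on $\|\G\|$ gives
$$|\G\x^m-\G\tilde\x^m|\le\|\x\|_2^m=o(d)P_2(\x)^{m/2}.$$
Split the support of $\tilde\x$ into $O(\log n)$ classes $D=\{i:s/2<\tilde x_i\le s\}$. Each class satisfies $s|D|\le2\|\x\|_1$ and $s|D|^{1/2}\le2\|\x\|_2$. If $\0\le\w\le\tilde\x$, then the restriction of $\w$ to $D$ is $s$ times a convex combination of indicators of subsets of $D$. So (a) gives
$$|\G(\w_1,\dots,\w_m)|\le C(\log n)^{m+1/2}\|\x\|_1\|\x\|_2^{m-1}\qquad(\0\le\w_k\le\tilde\x).$$
Since $\0\le\tilde\x-\x'\le\eta\tilde\x$, replacing the arguments one at a time yields
$$|\G\tilde\x^m-\G\x'^m|=o(d)P_1(\x)P_2(\x)^{(m-1)/2}.$$

Let $\xi_j$, $j\in J$, be the nonzero values of $\x'$, taken on sets $V_j$ of sizes $N_j$. Let $g_\beta$ be the mean of $-\G$ over the block indexed by $\beta\in J^m$. Then $-\G\x'^m=\sum_\beta g_\beta\xi^\beta N^\beta$, and (b) gives
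$$Q(U):=\sum_{\beta\in U^m}g_\beta^2N^\beta\le(1+\varepsilon)N(U)\log n+4\sqrt n\qquad(U\subset J),$$
where $N(U)=\sum_{j\in U}N_j$. Let $U_0$ maximize $Q(U)-(1+2\varepsilon)N(U)\log n$. The maximum is nonnegative, so $\varepsilon N(U_0)\log n\le4\sqrt n$ and $Q(U_0)\le C\sqrt n$. By the Cauchy--Schwarz inequality, the blocks in $U_0^m$ contribute at most $Cn^{1/4}\|\x\|_2^m=o(d)P_2(\x)^{m/2}$ to $-\G\x'^m$.

Let $g'$ equal $g$ outside $U_0^m$ and $0$ on $U_0^m$. For every $U\subset J$,
$$\sum_{\beta\in U^m}(g'_\beta)^2N^\beta\le Q(U\cup U_0)-Q(U_0)\le(1+2\varepsilon)N(U)\log n .$$
Thus the masses $\mu_j=N_j/\sqrt n$, the weights $\xi_j$ and the tensor $(g')^{[2]}/((1+\varepsilon)\lambda)$ form a profile. If $E$ is its energy, then
$$\sum_\beta g'_\beta\xi^\beta N^\beta\le(1+\varepsilon)dE\le(1+\varepsilon)d\sum_\pi a_\pi P_\pi(\x).$$
By \eqref{holder}, all the error terms are $o(d)(P_1(\x)^m+P_m(\x))$, uniformly in $\x$. This proves \eqref{claim}.

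The right side of \eqref{claim} is $d\sum_\pi a'_\pi P_\pi(\x)$, where $a'\to a$ as $\varepsilon\to0$. Let $\mathcal E_\pi$ be the indicator tensor of those $\alpha$ that are constant on each block of $\pi$. Then $\mathcal E_\pi\x^m=n^{|\pi|/2}P_\pi(\x)$. So \eqref{claim} says that $\G+\M$ is copositive for
$$\M=d\sum_\pi a'_\pi n^{-|\pi|/2}\mathcal E_\pi.$$
Finally, $\langle\mathcal E_\pi,\mathcal E_{\pi'}\rangle=n^{|\pi\vee\pi'|}$, where $\pi\vee\pi'$ is the finest common coarsening. Hence the tensors $n^{-|\pi|/2}\mathcal E_\pi$ are asymptotically orthonormal, and $\|\M\|=(\|a'\|_2+o(1))d$. Choose $\varepsilon$ so that $\|a'\|_2<\rho$.
\end{proof}

We now prepare to show that no substantially smaller perturbation makes $\G$ semi-positive, even if it is nonsymmetric and depends on $\G$. We shall plant a pattern on a random set of indices and show that the perturbation cannot adapt to that set.

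Fix a profile, a number $\delta\in(0,1)$ and a number $\rho>0$. Let $\Omega=I_n\times J$. Form a random set $S\subset\Omega$ as follows: independently for each $i\in I_n$, include the pair $(i,j)$ with probability $\mu_j/\sqrt n$, for at most one label $j$. We call $i$ the {\bf vertex} of $(i,j)$. A tuple $\omega\in\Omega^m$ has a tuple of vertices $\alpha(\omega)$ and a tuple of labels $\beta(\omega)$. A tensor $\B\in T_{m,n}$ is also regarded as the tensor on $\Omega$ with entries $b_{\alpha(\omega)}$.

\begin{Definition}
A {\bf plan} is a vector $\y\in\R^\Omega$ together with a nonnegative tensor $\Theta$ on $\Omega$ such that
\begin{itemize}
\item[(i)] $0\le y_{(i,j)}\le\xi_j$ and $\sum_vy_v\ge\delta n$;
\item[(ii)] $\theta^{[2]}_\omega\le(1-\delta)\lambda t_{\beta(\omega)}$, and $\theta_\omega=0$ unless the vertices of $\omega$ are distinct.
\end{itemize}
For a tensor $\F=(f_\omega)$ on $\Omega$ and $v\in\Omega$, put
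$$\F_v(S)=\frac1\tau\sum_{\omega\in S^m,\ \omega_1=v}f_\omega\,y_{\omega_2}\cdots y_{\omega_m},\qquad h_v(\F)=\EE[\F_v(S)\mid v\in S].$$
The plan {\bf beats} $\B\in T_{m,n}$ if $\B$ is nonnegative, $\|\B\|\le\rho d$, and
$$h_v(\B)+\delta\le h_v(\Theta)\qquad\text{whenever }y_v>0.$$
\end{Definition}

The entries of $\Theta$ are at most $C\lambda$, so $\|\Theta\|\le Cd$ and $h_v(\Theta)\le C$. All estimates in the next three lemmas are uniform over plans.

\begin{Lemma}\label{le:var}
For every deterministic tensor $\F$ on $\Omega$, the quantity
$$D(\F,S)=\sum_{v\in S}\big(\F_v(S)-h_v(\F)\big)^2$$
satisfies $\EE D(\F,S)\le C\|\F\|^2/d^2$.
\end{Lemma}

\begin{proof}
Condition on $v\in S$, and group the terms of $\F_v(S)$ by the set $R$ of elements of $\omega$ other than $v$. This gives
$$\F_v(S)=\sum_{k=0}^{m-1}\sum_{|R|=k}c_R1_{R\subset S},\qquad\sum_Rc_R^2\le C\tau^{-2}\sum_{\omega_1=v}f_\omega^2.$$
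Only sets $R$ whose vertices are distinct, and differ from that of $v$, need be included.

Fix $k\ge1$. The indicators of two $k$-sets are independent unless the sets share a vertex. A given $R$ shares exactly $s\ge1$ vertices with $O(n^{k-s})$ sets, and each such covariance is $O(n^{-k+s/2})$. So the covariance matrix has absolute row sums $O(n^{-1/2})$. Hence the conditional variance of $\F_v(S)$ is at most $Cn^{-1/2}\sum_Rc_R^2$. Multiply by $\PP(v\in S)\le Cn^{-1/2}$, sum over $v$, and use $n\tau^2=d^2$.
\end{proof}

For $U\subset S$, let $\Theta_U\in T_{m,n}$ have the entry $\theta_\omega$ at $\alpha(\omega)$ for $\omega\in U^m$, and zeros elsewhere. The {\bf planted tensor} is
$$\Y=\W-\Theta_S,$$
where $\W$ is standard Gaussian and independent of $S$. The next lemma says that $\Y$ looks like $\G$, even when a few elements of $S$ are prescribed.

\begin{Lemma}\label{le:plant}
There is an event $\Gamma$, determined by $(S,\Y)$ and of probability $1-o(1)$, with the following property. For every $R\subset\Omega$ with $|R|\le2m$ and $\PP(R\subset S)>0$, and every square-integrable function $\varphi$ of $\G$,
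$$\big|\EE[\varphi(\Y)1_\Gamma\mid R\subset S]-\EE\varphi(\G)\big|\le o(1)\,\big(\EE\varphi(\G)^2\big)^{1/2}.$$
The factor $o(1)$ does not depend on $R$ or $\varphi$.
\end{Lemma}

\begin{proof}
Choose $\eta>0$ with $(1+\eta)^{m-1}(1-\delta)\le1$. Call $S$ regular if each label $j$ occurs in it at most $(1+\eta)\mu_j\sqrt n$ times. Let $S$ be regular, and let $U\subset S$ have $u_j$ elements with label $j$. Apply Lemma \ref{le:prof}(i) with $\nu_j=u_j/((1+\eta)\sqrt n)$. Since $\lambda^2n^{m/2}=\sqrt n\log n$, we get
\begin{equation}\label{dens}
\|\Theta_U\|^2\le(1-\delta)^2\lambda^2\sum_\beta t_\beta^2u^\beta\le(1-\delta)|U|\log n .
\end{equation}
Let $\Gamma$ be the event that $S$ is regular and
\begin{equation}\label{trunc}
-\langle\Theta_U,\Y\rangle\le\|\Theta_U\|^2+\tfrac\delta4|U|\log n\quad\text{for all }U\subset S\text{ with }|U|\ge\frac{\sqrt n}{\log n}.
\end{equation}
We have $-\langle\Theta_U,\Y\rangle=\|\Theta_U\|^2-\langle\Theta_U,\W\rangle$. By \eqref{dens}, a given set of size $u$ violates \eqref{trunc} with probability at most $\exp(-\delta^2u\log n/32)$. For $u\ge\sqrt n/\log n$, a regular $S$ has at most $(C\log n)^u$ subsets of size $u$. Regularity holds with high probability, so $\PP(\Gamma\mid R\subset S)\to1$ uniformly in $R$.

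Put $L_U(\G)=\exp(-\langle\Theta_U,\G\rangle-\frac12\|\Theta_U\|^2)$. The measure $\PP(\Y\in\cdot\,,\ \Gamma\mid R\subset S)$ has the density
$$\psi_R(\G)=\EE_S\big[L_S(\G)1_\Gamma(S,\G)\mid R\subset S\big]$$
with respect to the law of $\G$, and $\EE\psi_R\to1$. It is enough to show that $\EE\psi_R^2\le1+o(1)$. Indeed, then $\EE(\psi_R-1)^2\to0$, and the Cauchy--Schwarz inequality finishes the proof.

Take independent copies $S,S'$ conditioned to contain $R$, and let $u$ be the number of their common vertices. Then $u-|R|$ is binomial with parameters $n-|R|$ and $\mu(J)^2/n$. In particular, each exponential moment of $u$ is bounded in $n$.

If $u<\sqrt n/\log n$, drop the indicators of $\Gamma$. We have
$$\EE_\G L_SL_{S'}=e^{\langle\Theta_S,\Theta_{S'}\rangle}\le e^{C\lambda^2u^m}\le e^{Cu^2\log n/\sqrt n}.$$
This is $1+o(1)$ for $u\le n^{1/8}$, and at most $e^{Cu}$ throughout the range. So these values of $u$ contribute at most $1+o(1)$.

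If $u\ge\sqrt n/\log n$, let $U\subset S$ consist of the elements with a common vertex. On $\Gamma(S,\G)$, inequalities \eqref{dens} and \eqref{trunc} give $L_U\le\exp((\frac12-\frac\delta4)u\log n)$. The factors $L_S/L_U$ and $L_{S'}$ depend on disjoint sets of entries of $\G$, and each has mean $1$. The probability of the value $u$ is at most
$$C^u/(u-|R|)!=\exp\big(-(\tfrac12-o(1))u\log n\big).$$
So these values of $u$ contribute $o(1)$ in total.
\end{proof}

\begin{Lemma}\label{le:beat}
Choose a plan for each $n$. Let $K_n$ be the set of $\A\in T_{m,n}$ such that $\A+\B$ is semi-positive for some $\B$ beaten by the plan. Then $\PP(\dist(\G,K_n)\le n^{2/3})\to0$.
\end{Lemma}

\begin{proof}
The set $K_n$ is closed and semialgebraic. Let $K_n'$ be its closed $n^{2/3}$-neighborhood. By semialgebraic choice \cite[Chapter 6]{vdD}, there are Borel maps $\B(\cdot)$ and $\B'(\cdot)$ such that, for $\A\in K_n'$, the plan beats $\B(\A)$, $\|\B'(\A)\|\le n^{2/3}$, and $\A+\B(\A)+\B'(\A)$ is semi-positive. Since $\SP$ is closed upwards, we may take $\B'$ nonnegative. Set both maps to zero outside $K_n'$. Note that $n^{2/3}=o(d)$. By Lemma \ref{le:plant} with $R=\emptyset$, it suffices to show that $\PP(\Y\in K_n')\to0$.

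\medskip
{\it Step 1: most rows have the predicted sums.} For $M\ge1$, let $\B^*$ have entries $Md\,n^{-\ell(\alpha)/2}$. Put
$$\B^M=\min(\B,\B^*),\qquad \B''=\B-\B^M+\B',$$
where the minimum is entrywise. Since $\sum_\alpha n^{-\ell(\alpha)}\le|\Pi|$, we have $\|\B^*\|\le CMd$. Also $h_v(\B^*)\le CM$. In this step, $C$ does not depend on $M$.

Expanding the squares, write $D(\B^M(\Y),S)=\sum_R\varphi_R(\Y)1_{R\subset S}$, with $|R|\le2m-1$. Comparing coefficients and using Lemma \ref{le:var}, we obtain
$$\sum_R\PP(R\subset S)\sup|\varphi_R|\le\EE\sum_{v\in S}\big(\B^*_v(S)+h_v(\B^*)\big)^2\le CM^2\sqrt n .$$
Apply Lemma \ref{le:plant} to each $\varphi_R$. For fixed $M$, and with $\G$ independent of $S$, this gives
\begin{equation}\label{bounded}
\EE\big[1_\Gamma D(\B^M(\Y),S)\big]=\EE D(\B^M(\G),S)+o(\sqrt n)=o(\sqrt n).
\end{equation}
The last equality is Lemma \ref{le:var}.

For the remainder, $b_\alpha-b_\alpha^M\le b_\alpha^2/b_\alpha^*$. Hence
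$$\sum_\alpha n^{-\ell(\alpha)/2}b''_\alpha\le\rho^2d/M+C\|\B'\|,\qquad\|\B''\|\le Cd.$$
Apply Lemma \ref{le:plant} to each entry $b''_\alpha$, and use $\PP(\omega\in S^m)\le Cn^{-\ell(\alpha(\omega))/2}$. With $\B''$ evaluated at $\Y$ on the left and at $\G$ on the right,
\begin{align}
\EE\Big[1_\Gamma\sum_{v\in S}\B''_v(S)\Big]&\le\frac C\tau\sum_\alpha n^{-\ell(\alpha)/2}\Big(\EE b''_\alpha+o(1)\big(\EE(b''_\alpha)^2\big)^{1/2}\Big)\notag\\
&\le C\sqrt n\,\big(1/M+o(1)\big).\label{tail}
\end{align}
The error term was summed by the Cauchy--Schwarz inequality.

From now on evaluate $\B,\B'$ at $\Y$. Let $S_0$ be the set of $v\in S$ for which
$$(\B+\B')_v(S)>h_v(\B)+\delta/4\qquad\text{or}\qquad\Theta_v(S)<h_v(\Theta)-\delta/4.$$
We have $\B+\B'=\B^M+\B''$ and $h_v(\B^M)\le h_v(\B)$. So \eqref{bounded}, \eqref{tail} and Lemma \ref{le:var} for $\Theta$ give $\EE[1_\Gamma|S_0|]\le C\sqrt n\,(1/M+o(1))$. As $M$ is arbitrary, $|S_0|/\sqrt n\to0$ in probability.

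\medskip
{\it Step 2: making every row in the support negative.} Identify $S$ with its set of vertices, restrict all tensors to this set, and let $\z$ be the restriction of $\y$ to $S$. With high probability,
$$c\sqrt n\le|S|\le C\sqrt n,\qquad\|\z\|_1\ge c\sqrt n,$$
and Lemma \ref{le:G}(iii) holds for the restriction of $\W$. Thus $\|\W\w^{m-1}\|_2^2\le C\tau^2\sqrt n/\log n$ for all $\w$ with $\0\le\w\le\z$. For each such $\w$, at most $C\sqrt n/\log n$ coordinates of $\W\w^{m-1}$ exceed $\delta\tau/8$.

Let $\chi:\R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,\delta\tau/8]$ and to $0$ on $[\delta\tau/4,\infty)$. By Brouwer's theorem, there is a $\w$ with $\0\le\w\le\z$ such that
$$w_v=0\quad(v\in S_0),\qquad w_v=z_v\,\chi\big((\W\w^{m-1})_v\big)\quad(v\in S\setminus S_0).$$
It differs from $\z$ in at most $|S_0|+C\sqrt n/\log n$ coordinates. So $\|\z-\w\|_1/\sqrt n\to0$ in probability. Consequently, with high probability $\w\ne\0$ and, for all $v\in S$,
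$$\big(\Theta_S\z^{m-1}-\Theta_S\w^{m-1}\big)_v\le C\lambda|S|^{m-2}\|\z-\w\|_1\le\delta\tau/8 .$$

Suppose also that $\Y\in K_n'$, and let $w_v>0$. Then $v\notin S_0$, $y_v>0$ and $(\W\w^{m-1})_v<\delta\tau/4$. Since $\B+\B'$ is nonnegative and the plan beats $\B$,
$$\frac1\tau\big((\Y+\B+\B')\w^{m-1}\big)_v\le\frac\delta4+\Big(h_v(\B)+\frac\delta4\Big)-\Big(h_v(\Theta)-\frac\delta4-\frac\delta8\Big)\le-\frac\delta8 .$$
Extending $\w$ by zeros, we contradict the semi-positivity of $\Y+\B+\B'$. Hence $\PP(\Y\in K_n')\to0$.
\end{proof}

The symmetrization theorem now provides a plan against every small perturbation.

\begin{Theorem}\label{th:low}
If $0<\rho<\sqrt{2c_m}$, then $\dist(\G,\SP)>\rho d$ with high probability.
\end{Theorem}

\begin{proof}
We first show that, for some $\delta>0$ and all large $n$, there is a list of $\exp(O(n\log n))$ plans such that every nonnegative $\B$ with $\|\B\|\le\rho d$ is beaten by one of them. The plans will use a fixed finite set of profiles.

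Fix $\rho'$ with $\rho<\rho'<\sqrt{2c_m}$. No $a\in\R^\Pi_+$ with $\|a\|_2\le\rho'$ is admissible. By compactness, there are $\eta\in(0,1)$ and finitely many profiles such that, for each such $a$, one of these profiles satisfies
\begin{equation}\label{cover}
\sum_\pi a_\pi P_\pi<(1-\eta)E-2\eta .
\end{equation}

Given $\B$, obtain $\B_1$ by adding $(\rho'-\rho)\lambda$ to every entry. Then $\|\B_1\|\le\rho'd$. Put
$$a_\pi=\frac{n^{-|\pi|/2}}d\sum_{\alpha\text{ of pattern }\pi}(\B_1^{[2]})_\alpha .$$
At most $n^{|\pi|}$ tuples have pattern $\pi$, so $\|a\|_2\le\|\B_1^{[2]}\|/d=\|\B_1\|/d\le\rho'$. Choose a profile satisfying \eqref{cover}, and let $\Omega$ and $S$ be as above.

Let $\kappa_\omega=\PP(\omega\in S^m)$, which is symmetric in $\omega$. Define tensors on $\Omega$ by
$$\hat b_\omega=\kappa_\omega(\B_1)_{\alpha(\omega)}/d,\qquad\hat t_\omega=(1-\eta)\kappa_\omega\lambda t_{\beta(\omega)}/d,$$
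except that $\hat t_\omega=0$ if $\omega$ has a repeated vertex. For the vector $x_{(i,j)}=\xi_j$, summation over the labels gives
$$\hat\B^{[2]}\x^m=\sum_\pi a_\pi P_\pi,\qquad\hat\T\x^m=(1-\eta)E\,\frac{n(n-1)\cdots(n-m+1)}{n^m}.$$
Hence $(\hat\B^{[2]}-\hat\T)\x^m\le-\eta$ for large $n$.

Apply Theorem \ref{th:sym} with $p=2$ on the box $\0\le\y\le\x$. It gives a minimizer $\y$ and a tensor $\hat\Theta$. We can write $\hat\theta_\omega=\kappa_\omega\theta_\omega/d$, where $\Theta$ satisfies condition (ii) of a plan with $\eta$ in place of $\delta$. Now $((\hat\B-\hat\Theta)\y^{m-1})_v$ is a positive multiple of $h_v(\B_1)-h_v(\Theta)$. So
$$h_v(\B_1)<h_v(\Theta)\qquad\text{whenever }y_v>0.$$
Moreover, $\hat\T\y^m\ge\eta$ and the entries of $\hat\T$ are $O(n^{-m})$, so $\sum_vy_v\ge cn$. By Jensen's inequality,
$$h_v(\B_1)-h_v(\B)=(\rho'-\rho)\,n^{-(m-1)/2}\,\EE\Big[\Big(\sum_{v'\in S}y_{v'}\Big)^{m-1}\,\Big|\,v\in S\Big]\ge c .$$

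Round the coordinates of $\y$ down to multiples of $1/n$. This does not increase $h_v(\B)$, and it decreases $h_v(\Theta)$ by $O(1/n)$. Next, round the new numbers $h_v(\Theta)$ down to multiples $H_v$ of $1/n$. For a small $\delta>0$, independent of $n$ and $\B$, the pair $(\y,\Theta)$ is a plan, and $h_v(\B)+\delta\le H_v$ whenever $y_v>0$.

The numbers $y_v$ and $H_v$ are bounded. So the profile, $\y$ and $H$ together take $\exp(O(n\log n))$ values as $\B$ varies. For each value that occurs, keep one plan that gave rise to it. This plan beats every $\B$ leading to the same value, and so we have the required list.

Now suppose that $\PP(\dist(\G,\SP)\le\rho d)\ge c$ for infinitely many $n$. On this event, $\G+\B$ is semi-positive for some $\B$ with $\|\B\|\le\rho d$. We may replace the entries of $\B$ with their absolute values. Thus, for some plan in the list, the set $K_n$ of Lemma \ref{le:beat} satisfies
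$$\PP(\G\in K_n)\ge\exp(-Cn\log n).$$
Pass to a subsequence on which the profile is fixed. By Lemma \ref{le:G}(i), $\dist(\G,K_n)\le n^{2/3}$ with high probability along it. This contradicts Lemma \ref{le:beat}.
\end{proof}

We can now prove the main theorem.

\begin{Theorem}\label{th:main}
Fix $m\ge2$. Let $K\subset T_{m,n}$ be the class of semi-positive, strictly semi-positive, copositive or strictly copositive tensors. Then, as $n\to\infty$,
\begin{itemize}
\item[(i)] $\PP(\G\in K)=\exp\big(-(c_m+o(1))\,n^{(m+1)/2}\log n\big)$;
\item[(ii)] $\dist(\G,K)^2/(n^{(m+1)/2}\log n)\to2c_m$ in probability.
\end{itemize}
Formula (i) also holds for the probability that a standard Gaussian element of the subspace of symmetric tensors is (strictly) semi-positive.
\end{Theorem}

\begin{proof}
The strict classes have the same measures and closures as the others, so we consider $\COP\subset\SP$. Theorems \ref{th:up} and \ref{th:low} give (ii).

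For $\rho>\sqrt{2c_m}$, Theorem \ref{th:up} and Lemma \ref{le:G}(ii) give
$$\PP(\G\in\COP)\ge\exp\big(-(\rho^2/2+o(1))d^2\big).$$
For $0<\rho<\sqrt{2c_m}$ and large $n$, the median of $\dist(\G,\SP)$ exceeds $\rho d$ by Theorem \ref{th:low}. So $\PP(\G\in\SP)\le\exp(-\rho^2d^2/2)$ by Lemma \ref{le:G}(i). This proves (i).

Finally, the orthogonal projection of $\G$ onto the symmetric tensors is standard Gaussian in that subspace, and it has the same form $\G\x^m$. The last statement therefore follows from Lemma \ref{le:SQ}.
\end{proof}

To evaluate the constant, let $Z_k(s)$ be the sum of $s^{|\pi|}$ over all partitions $\pi$ of $I_k$, with $Z_0=1$. This is the Touchard polynomial, and it equals the $k$th moment of a Poisson variable of mean $s$. Put
$$\gamma_m=\max_{s>0}\frac{s^{(m+1)/2}}{Z_m(s)} .$$
The maximum is attained because $1<(m+1)/2<m$. For example, $\gamma_2=1/2$ and $\gamma_3=1/5$.

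\begin{Theorem}\label{th:const}
For every $m\ge2$,
$$\gamma_m/2\le c_m\le m\gamma_m/2 .$$
The upper bound is attained for $m=2$, so that $c_2=1/2$. The lower bound is attained for every $m\ge47$.
\end{Theorem}

\begin{proof}
Let $s$ attain the maximum defining $\gamma_m$. The one-point profile with $\mu=s^{1/2}$, $\xi=1$ and $t=s^{(1-m)/4}$ has $E=s^{(m+1)/4}$ and $P_\pi=s^{|\pi|/2}$. By the Cauchy--Schwarz inequality, every admissible $a$ satisfies $\|a\|_2^2Z_m(s)\ge s^{(m+1)/2}$. Hence $c_m\ge\gamma_m/2$.

For the upper bound, give $\pi\in\Pi$ the probability $w_\pi=s^{|\pi|}/Z_m(s)$, and let $n_k$ be the expected number of blocks of size $k$. Differentiating at the maximizer gives $\sum_kn_k=(m+1)/2$. Also $\sum_kkn_k=m$. Hence
$$\nu:=\sum_{k\ge3}(k-2)n_k=n_1-1\ge0 .$$
Put $a_\pi=w_\pi s^{(m+1)/4-|\pi|/2}$, so that $\|a\|_2^2=\gamma_m$.

For a profile, let $u=P_2/P_1$ and $R=P_1P_3/P_2^2\ge1$. Log-convexity of the moments gives $P_k\ge P_2u^{k-2}R^{\max(k-2,0)}$ for all $k\ge1$. By the weighted arithmetic--geometric mean inequality,
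\begin{equation}\label{amgm}
\sum_\pi a_\pi P_\pi\ge\prod_kP_k^{n_k}\ge P_1P_2^{(m-1)/2}R^\nu .
\end{equation}
Lemma \ref{le:prof}(ii) with $H=\emptyset$ now shows that $\sqrt m\,a$ is admissible. Thus $c_m\le m\gamma_m/2$.

Let $m=2$ and $\varepsilon>0$. Take the two-point profile with
$$\mu=(\varepsilon,\varepsilon^{-1}),\quad\xi=(\varepsilon^{-1/2},\varepsilon),\quad t_{12}=t_{21}=(2\varepsilon)^{-1/2},\quad t_{11}=t_{22}=0 .$$
It satisfies \eqref{budget}, and $E=\sqrt2$, $P_1=1+\sqrt\varepsilon$, $P_2=1+\varepsilon$. Letting $\varepsilon\to0$, we see that the two coordinates of an admissible vector have sum at least $\sqrt2$. So $c_2\ge1/2=\gamma_2$.

For large $m$ we need a sharper bound on $E$. Put $\phi_j=\xi_j/u$ and $\mu'_j=\mu_jP_2/P_1^2$. Then $\sum_j\mu'_j\phi_j^k$ equals $1,1,R$ for $k=1,2,3$. The polynomial $F(\phi)=\phi-\frac12\phi^2+\sqrt m\,\phi(\phi-1)^2$ satisfies
$$F(\phi)-\tfrac12=(\phi-1)^2\big(\sqrt m\,\phi-\tfrac12\big),\qquad F(\phi)-\sqrt m\,\phi=\phi\,(1-2\sqrt m\,\phi)\big(1-\tfrac12\phi\big).$$
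Let $H=\{j:2\sqrt m\,\phi_j\ge1\}$. Then $F(\phi_j)\ge\frac12$ on $H$, and $F(\phi_j)\ge\sqrt m\,\phi_j$ off $H$. Lemma \ref{le:prof}(ii) gives
\begin{align*}
\frac E{P_1P_2^{(m-1)/2}}&\le\frac{1+\mu'(H)}2+\sqrt m\sum_{j\notin H}\mu'_j\phi_j\le\frac12+\sum_j\mu_j'F(\phi_j)\\
&=1+\sqrt m\,(R-1)\le R^{\sqrt m}.
\end{align*}
By \eqref{amgm}, $a$ itself is admissible as soon as $\nu\ge\sqrt m$.

It remains to check this for $m\ge47$. We have $n_k=\binom mksZ_{m-k}(s)/Z_m(s)$, and the moments $Z_k(s)$ are log-convex in $k$. Therefore
$$n_1n_3\ge\frac{2(m-2)}{3(m-1)}\,n_2^2\ge\frac{16}{25}\,n_2^2 .$$
Also $n_1=\nu+1$, $n_3\le\nu$ and $n_2\ge(m+1)/2-(2\nu+1)$. It follows that
$$\nu+\tfrac12\ge\sqrt{n_1n_3}\ge\tfrac25(m+1)-\tfrac85\big(\nu+\tfrac12\big).$$
So $\nu\ge\frac2{13}(m+1)-\frac12$, which is at least $\sqrt m$ for $m\ge47$.
\end{proof}

The Gaussian measure of a cone is the fraction of the unit sphere that it occupies. Combining Theorems \ref{th:main} and \ref{th:const} with Lemma \ref{le:SQ}, and with Cottle's theorem \cite{C80} that the completely Q-matrices are the strictly semi-monotone ones, we obtain the following.

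\begin{Corollary}
Fix $m\ge2$ and let $n\to\infty$. The tensors $\A\in T_{m,n}$ for which TCP$(\q,\A)$ has a unique solution for every $\q\ge\0$ occupy a fraction
$$\exp\big(-(c_m+o(1))\,n^{(m+1)/2}\log n\big)$$
of the unit sphere, and the constant is unchanged if both the tensors and the sphere are restricted to the symmetric subspace. In particular, among all real $n\times n$ matrices of unit Frobenius norm, the semi-monotone matrices and the completely Q-matrices each occupy a fraction $\exp(-(\frac12+o(1))\,n^{3/2}\log n)$.
\end{Corollary}

\end{document}
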